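# Memorized but Unreadable: A Cryptographic Perspective on Training Data Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights of a wide neural network can determine its training inputs. Whether they then reveal those inputs to an efficient attacker has remained open. We show that they need not, even when training is honest and adds no noise. Consider a one-hidden-layer ReLU network trained on noisy labels by one pass of stochastic gradient descent (SGD) from a secret Gaussian initialization. For every sufficiently large polynomial width, we prove that:

1. the final weights give an efficient membership test that is correct on all candidates at once, and so determine the training inputs up to sign;
2. under the learning with errors assumption, no efficient attacker can approximate even one input.

The second result allows any polynomial sample size and any quantized input distribution with enough entropy. We also locate two limits of this protection. Reconstruction becomes efficient after a cumulative weight decay of order $\log d$, or once the attacker learns the first training input.

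## 1 INTRODUCTION

Training examples can often be recovered from the weights of a neural network (Haim et al., 2022). The attacks improve with width (Loo et al., 2024) and with weight decay (Buzaglo et al., 2023). Theoretical explanations have mostly concerned identifiability: with enough parameters, only one training set is consistent with the weights. The known defenses are also statistical. They limit the information in the weights, usually by adding noise (Balle et al., 2022).

This leaves a basic question open. *If the weights of an ordinarily trained network determine its training inputs, can the inputs be computed from them in polynomial time?* Worst-case hardness would not answer it, because the weights come from a fixed algorithm run on random data. Cryptographic backdoors would not either, because they tamper with that algorithm or its randomness.

We study the question in the regression model
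$$y_t=f^*(x_t)+\epsilon_t,\qquad \epsilon_t\sim N(0,\nu^2),\qquad t=1,\dots,n, \tag{1}$$
for a wide ReLU network trained by one pass of SGD. The attacker sees the final weights. It knows the algorithm and the data distribution, but not the random initialization. Our results are as follows.

- The answer is negative under the learning with errors (LWE) assumption. For uniform Boolean inputs and step sizes $t^{-1/2}$, the weights determine every input up to sign. Yet no efficient attacker finds a direction with constant correlation to any of them.
- Weight decay removes the protection. For Boolean inputs and step size $n^{-1/2}$, reconstruction is hard when the cumulative decay is at most $(\frac12-\xi)\log d$, and easy when it is a large constant times $\log d$.
- The secrecy of one example depends on that of the earlier ones. For nearly orthogonal inputs, an attacker who learns $x_1$ can efficiently reconstruct every input not exactly orthogonal to it.

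The first result is the main one. It gives a statistical-computational gap for training data reconstruction, which to our knowledge is the first. The trained network behaves like a password file: a guess can be checked, but no entry can be read.

## 2 RELATED WORKS

**Data Reconstruction** Loo et al. (2024) prove recovery at infinite width when the initialization is known. Iurada et al. (2025) establish identifiability for random features once the parameter count exceeds $nd$. Smorodinsky et al. (2024) give provable reconstruction in one dimension and membership inference in high dimension. Wang et al. (2023) recover inputs from a gradient by tensor decomposition, which is also the last step of our two attacks. The recent preprint arXiv:2612.09583 studies how weight decay affects reconstruction under feature learning.

On the negative side, Refael et al. (2025) show that the optimality conditions used in attacks can have many solutions. Hyland and Tople (2019) examine empirically the privacy that SGD obtains from its own randomness. Our obstruction is different, since the solution is unique up to signs and is hard to find.

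**Lattices and Gaussian Data** Bruna et al. (2021) show that periodic structure along a hidden direction of a Gaussian is hard to detect. Gupte et al. (2022) derive this from LWE by lifting samples to Gaussians, and we use their lifting. Diakonikolas et al. (2022) combine rejection sampling with a random period so that most layers of such a distribution are smeared out. We use that idea to isolate a single layer. The treatment of nonuniform secrets follows Goldwasser et al. (2010) and Alwen et al. (2013).

Goldwasser et al. (2022) hide a backdoor by replacing Gaussian weights with pseudorandom ones. Our initialization is truly Gaussian, and SGD itself creates the hidden structure. Hiding a value while allowing it to be verified goes back to Canetti (1997).

## 3 PRELIMINARIES

**Notation** All limits are as $d\to\infty$. A quantity is *polynomial* if it is at most $d^{O(1)}$, and *negligible* if it is $d^{-\omega(1)}$. An algorithm is *efficient* if it is a randomized circuit of polynomial size. As usual in reductions involving continuous LWE, real numbers are carried to polynomially many bits and the rounding errors are suppressed. We write $\varphi$ for the standard Gaussian density in any dimension, $\varphi_\nu$ for the density of $N(0,\nu^2)$, and $\hat g(\gamma)=\int g(z)e^{-2\pi i\gamma z}dz$.

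**Data** The inputs are independent and take values in
$$\mathcal X=\{s/\|s\| : s\in\mathbb Z^d,\ 0<\|s\|\le D\}.$$
Boolean vectors and images with a fixed number of gray levels have $D=O(\sqrt d)$. The noises in (1) are independent of everything else, and $\nu\le1$. We fix a constant $K$ with $n,D,1/\nu,\|f^*\|_\infty\le d^K$. The function $f^*$ is otherwise arbitrary.

**Neural Network Setup** With $\sigma(z)=\max(z,0)$, let
$$f_W(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x).$$
Initially $w_r\sim N(0,I_d)$ and $a_r\sim\mathrm{unif}\{\pm1\}$, all independent. As in Du et al. (2019), only the hidden layer is trained. The signs $a_r$ are released with the weights.

**Stochastic Gradient Descent** Let $\ell$ be a loss with efficiently computable derivative and $|\ell'|\le1$. The main example is the Huber loss, for which $\ell'(e)$ is $e$ clipped to $[-1,1]$. Take step sizes $\eta_t\ge d^{-K}$ and weight decay $\lambda\ge0$ with $\eta_t\lambda<1$. The update is
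$$W_t=(1-\eta_t\lambda)W_{t-1}+\eta_t\ell'(e_t)\nabla_Wf_{W_{t-1}}(x_t),\qquad e_t=y_t-f_{W_{t-1}}(x_t).$$

Following Hu et al. (2021), we measure the weights against the decayed initialization. Put
$$\rho_t=\prod_{j\le t}(1-\eta_j\lambda),\qquad \alpha_t=\eta_t/\rho_t,\qquad c_t=\alpha_t\ell'(e_t).$$
By homogeneity, the rows of $V_t=W_t/\rho_t$ follow
$$v_r\leftarrow v_r+\frac{a_rc_t}{\sqrt m}\,\mathbb I\{v_r^\top x_t>0\}\,x_t. \tag{2}$$
We assume that $A=\sum_t\alpha_t$ is polynomial.

**Learning with Errors** We use the following standard assumption. Regev (2009) bases it on the worst-case quantum hardness of approximating lattice problems within polynomial factors.

**Assumption (LWE).** Let $Q$ be a prime and $M$ an integer, both polynomially bounded in $k$. Let $F\in\mathbb Z_Q^{M\times k}$ and $u\in\mathbb Z_Q^k$ be uniform, and let $E$ have independent rounded $N(0,k)$ entries. No circuit of size polynomial in $k$ distinguishes $(F,Fu+E)$ from uniform with non-negligible advantage.

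The next lemma is a version on the torus of the result of Goldwasser et al. (2010). Write $\mathrm{guess}(s\mid Y)=\mathbb E_Y\max_{s_0}\mathbb P(s=s_0\mid Y)$.

**Lemma 3.1.** *Assume LWE. Let $s\in\mathbb Z^d$ with $\|s\|\le D$, and suppose $\mathrm{guess}(s\mid Y)\le\exp(-d^{\Omega(1)})$. Let $M$ and $1/\beta$ be polynomial. For $i\le M$, draw independent $\omega_i\sim\mathrm{unif}[0,1)^d$ and $\upsilon_i\sim\mathrm{unif}[-\beta,\beta]$, and set $\phi_i=\omega_i^\top s+\upsilon_i \bmod 1$. Given $Y$ and all $\omega_i$, no efficient algorithm distinguishes the $\phi_i$ from independent uniform variables with non-negligible advantage.*

## 4 HARDNESS OF RECONSTRUCTION FROM THE FINAL WEIGHTS

We first confirm that the weights contain the data.

**Theorem 4.1.** *Use the Huber loss, and fix inputs in $\mathcal X$ that are distinct up to sign. For every sufficiently large polynomial width, there is an efficient test based on $W_n$ with the following property. With probability at least $1-2/d$, simultaneously for all $u\in\mathcal X$, it accepts $u$ if and only if $u\in\{\pm x_1,\dots,\pm x_n\}$.*

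Exhaustive search over $\mathcal X$ therefore recovers the inputs up to sign. Our main theorem says that no efficient search does.

**Theorem 4.2.** *Assume LWE. Suppose that for some $H$ and some $\delta$ with $1/\delta$ polynomial,*
$$\mathbb P(\|x_t-u\|\le\delta)\le e^{-H}\qquad\text{for all }t\le n,\ u\in\mathbb R^d. \tag{3}$$
*Suppose also that for some constant $\xi>0$,*
$$(1+\alpha_t^2)D+\alpha_t^2\,t/\nu^2\le d^{-\xi}H\qquad\text{for all }t\le n. \tag{4}$$
*Let $m$ be polynomial, with $m\ge\max\{d,n,D\log d,1/\nu,\|f^*\|_\infty,A\}^{100}$. Then for every constant $\iota\in(0,1)$ and every efficient attacker $\mathcal A$,*
$$\mathbb P\Big(\min_{t\le n}\|\mathcal A(W_n)-x_t\|\le(1-\iota)\delta\Big)\quad\text{is negligible.}$$

Condition (3) says that an input cannot be guessed without the weights. The left side of (4) bounds, up to logarithms, the information about $x_t$ that our proof concedes to the attacker. Since the success probability is negligible, the theorem also covers attackers that output a polynomial list of guesses. We have not optimized the exponent 100.

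For example, take uniform inputs on $\{\pm d^{-1/2}\}^d$, constant $\nu$, no weight decay and $\eta_t=t^{-1/2}$. For each $\delta<1$, Hoeffding's inequality gives (3) with $H=(1-\delta^2)d/2$. The left side of (4) is $O(\sqrt d)$ for every polynomial $n$. A unit vector with correlation $\varrho>0$ to $x_t$ can be rescaled to lie within $\sqrt{1-\varrho^2}$ of it. Hence no efficient attacker achieves constant correlation with any input.

The proof starts from the geometry of one step. Update (2) shifts a half-space of neurons, leaving a slab of width $|c_t|/\sqrt m$ that is either empty or doubly occupied. We view this slab as the central tooth of a periodic comb, with an independent random period for each neuron. Averaging over the period turns the other teeth into a smooth function.

A periodic pattern depends only on $\gamma v^\top x_t \bmod 1$, so it can be produced from LWE samples without knowing $x_t$. This hides all frequencies above $D\log d$. The remaining frequencies carry too little information to identify $x_t$. Most of the work lies in making this replacement at every step, although the residuals couple all the neurons.

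**Remark 4.3** (Side information). The proof is unchanged if the attacker also receives every residual $e_t$, and every example that comes after the one it is trying to reconstruct.

**Remark 4.4** (Squared loss). While all residuals lie in $[-R,R]$, SGD on the squared loss agrees with (2) for $\ell'(e)$ equal to $e/R$ clipped to $[-1,1]$, with $\alpha_t$ multiplied by $R$. Under the conditions for these values, Theorem 4.2 bounds the probability that the residuals stay in this range and the attack succeeds.

## 5 EFFICIENT RECONSTRUCTION UNDER WEIGHT DECAY OR A LEAKED INPUT

Theorem 4.2 limits the amount of weight decay, and it requires the earlier inputs to be unpredictable. Neither restriction can be dropped.

In this section we use the Huber loss and fix inputs with $|x_i^\top x_j|\le d^{-1/3}$ for $i\ne j$. Uniform Boolean inputs satisfy this except with negligible probability. An algorithm *reconstructs* a set of inputs if, with probability $1-O(1/d)$, it outputs a polynomial list containing a point within $O(d^{-1/3})$ of each of them. Let $\alpha_*=\max_t\alpha_t$.

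**Theorem 5.1.** *There is a constant $C_1$, depending only on $K$, with the following property. If $\alpha_*\ge d^{C_1}$ and the width is a sufficiently large polynomial, then an efficient algorithm given $W_n$ reconstructs all $x_t$ with $\alpha_t\ge\alpha_*/d$.*

Consider uniform Boolean inputs, $\nu=1$, $n\ge d$ and $\eta_t=n^{-1/2}$. Call $\log(1/\rho_n)$ the cumulative decay.

- If it is at most $(\frac12-\xi)\log d$, then (4) holds and no input can be reconstructed efficiently.
- If it equals $C\log d$ with $C\ge C_1+K$, then Theorem 5.1 reconstructs the last $1/C$ fraction of the inputs.

The critical decay is thus of order $\log d$ at every large polynomial width. Theorem 4.1 holds on both sides, so the transition is a computational one.

**Theorem 5.2.** *For every sufficiently large polynomial width, with or without weight decay, an efficient algorithm given $W_n$ and $x_1$ reconstructs all $x_t$ with $x_t^\top x_1\neq0$.*

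The slab left by $x_1$ is a sharp mark in the distribution of neurons. Each later step displaces it, and an attacker who knows where to look can measure the displacement.

## 6 CONCLUSION AND DISCUSSION

Under LWE, a network trained by plain SGD can identify its training inputs without revealing them efficiently. Identifiability and accurate membership inference therefore do not imply that reconstruction is feasible. The protection is fragile, since weight decay or one leaked input can remove it.

Our hardness theorem covers one trained layer, one pass over the data, Gaussian label noise and large polynomial width. It does not cover several epochs. There the slab of each input is displaced by all the others, and our replacement argument becomes circular. That case remains open, as do deeper networks and the exact constant in the decay threshold.

# Supplementary Materials

## A More notation

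This section sets up the proof of Theorem 4.2. Put
$$L=m^{1/100},\qquad\gamma_0=D\log d,\qquad\gamma_1=L^{12}\gamma_0,\qquad\Gamma=L\gamma_1\le L^{14}.$$
Then $d,n,\gamma_0,1/\nu,\|f^*\|_\infty,A\le L$. A neuron is a pair $(a,v)$, and $V$ denotes a list of $m$ neurons. Let $\mathcal B=\{v:\|v\|\le L^2\}$.

Fix the inputs, and fix target values $f_j^*$ with $|f_j^*|\le2L$. These equal $f^*(x_j)$ except at one point in the proof of Lemma C.4. Estimates are uniform in the inputs, targets, residuals and $t$.

**Averaged comb.** Let $\chi$ be a smooth probability density supported in $(1,2)$, with mean $\bar\chi$. Define
$$\Delta(z)=\bar\chi-\sum_{j\ge1}\frac j{z^2}\chi\Big(\frac j{|z|}\Big),\qquad\Delta(0)=\bar\chi,\qquad\Delta_\gamma(z)=\gamma\Delta(\gamma z).$$
If $\gamma/\gamma_1$ has density $\chi$, then the densities of the points $j/\gamma$, $j\ne0$, sum to $\gamma_1\bar\chi-\Delta_{\gamma_1}$. Also put
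$$\kappa=\sigma-\Delta_{\gamma_0},\qquad b(\gamma)=2\hat\Delta(\gamma/\gamma_0)-2\hat\Delta(\gamma/\gamma_1).$$

**Smooth neuron laws.** Given $e\in[-L^2,L^2]^t$, let $c_j=\alpha_j\ell'(e_j)$ and define
$$\theta_t(v)=\sum_{j\le t}c_j\kappa(v^\top x_j),\qquad q_t(a,v)=\frac{\varphi(v)}{2Z_t}\exp\Big(\frac{a\theta_t(v)}{\sqrt m}\Big),$$
where $Z_t$ normalizes the law.

**Network measures.** For a neuron law $q$, possibly depending on $e$, set
$$\mu_j(q)=\sqrt m\,\mathbb E_q[a\sigma(v^\top x_j)],$$
$$\zeta_j[q]=e_j-f_j^*+\rho_{j-1}\big(f_V(x_j)-\mu_j(q)+\mu_j(q_{j-1})\big).$$
The variable $\zeta_j$ plays the role of the $j$th label noise. Define a measure on $e\in[-L^2,L^2]^t$ and $V$ by
$$P_t[q](de,dV)=\prod_{j\le t}\varphi_\nu(\zeta_j[q])\;de\;q^{\otimes m}(dV).$$
Write $P_t=P_t[q_t]$, so that $P_0$ is the law of the initialization. We often use the bound
$$P_t[q](E)\le(2L^3)^t\sup_e q^{\otimes m}\{V:(e,V)\in E\}. \tag{5}$$

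**Three kernels.** For a neuron $(a,v)$ at step $t$, put $h=ac_t/\sqrt m$, so that $|h|\le L^{-49}$. Define
$$I(z)=\mathbb I\{z>h\}-\mathbb I\{z>0\},\qquad J_\gamma(z)=\sum_{j\ne0}I(z-j/\gamma).$$
Each of the following kernels keeps $a$ and acts independently on the neurons of a network.

The kernel $\mathsf S$ is the update (2).

The kernel $\mathsf C$ first selects one of two branches.

1. With probability $p_0=|h|\int_{\gamma_0}^\Gamma|b|$, it draws $\gamma\in[\gamma_0,\Gamma]$ with density proportional to $|b|$. It sets $\tau=1$ and
$$T(z)=\big(1+I(z)+J_\gamma(z)\big)\big(1+\mathrm{sgn}(hb(\gamma))\cos2\pi\gamma z\big).$$
2. Otherwise it draws $\gamma/\gamma_1\sim\chi$, and sets $\tau=L^{-12}$ and $T=1+I+J_\gamma$.

It then proposes $v'\sim N(\sqrt{1-\tau^2}\,v,\tau^2I_d)$ repeatedly until one is accepted, accepting with probability $T(v'^\top x_t)/4$. In both branches $T$ has period $1/\gamma$, $0\le T\le4$, and $\gamma\tau\ge\gamma_0$.

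The kernel $\mathsf C_0$ is the same, except that it accepts the first proposal.

**Comparisons.** For neuron laws, $q\doteq q'$ means that $q=(1+O(L^{-57}))q'$ almost everywhere on $\{\pm1\}\times\mathcal B$. For finite measures, $P\simeq P'$ means that
$$P(E)\le e^{O(L^{-2})}P'(E)+O(e^{-L})$$
for every event $E$, and likewise with $P$ and $P'$ exchanged.

## B Proof of Lemma 3.1

Suppose $\mathrm{guess}(s\mid Y)\le\exp(-d^c)$. Take $k=\lceil d^{c/2}\rceil$ and a polynomial prime $Q>2D$. Write $\omega_i=(G_i+\vartheta_i)/Q$, where the $G_i$ are the rows of a uniform $G\in\mathbb Z_Q^{M\times d}$ and $\vartheta_i\sim\mathrm{unif}[0,1)^d$.

Apply LWE one column at a time to replace $G$ by $FU+E$, where $U\in\mathbb Z_Q^{k\times d}$ is uniform. The pair $(s,Y)$ is independent of the challenge and can be fixed in the circuit.

Let $E'$ be a fresh error column. Except with negligible probability, all error entries are at most $k$ in absolute value. Replacing $\phi$ by $(FUs+E')/Q+\upsilon$ then shifts each coordinate by $O(kdD/Q)$. This costs $O(MkdD/(Q\beta))$ in total variation.

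The map $s\mapsto Us$ is a universal hash. By the leftover hash lemma (Dodis et al., 2008), $(Y,U,Us)$ is within $\frac12\sqrt{Q^k\,\mathrm{guess}(s\mid Y)}$ of $(Y,U,u)$ with $u$ uniform. This distance is negligible.

Now $[FU+E\mid Fu+E']$ consists of $d+1$ LWE columns and can be replaced by a uniform matrix. A uniform grid point plus $\upsilon_i$ is within $O(1/(Q\beta))$ of uniform on the circle. The total advantage is therefore $O(MkdD/(Q\beta))$ plus a negligible term. Since $Q$ can be an arbitrarily large polynomial, the advantage is negligible. ∎

## C Proofs of main theorems in Section 4

The following lemmas are proved in Appendix E. The first four use the setting of Appendix A.

**Lemma C.1.** *The function $\Delta$ is even and Schwartz, and $\hat\Delta=1$ on $[-1,1]$. The function $b$ is bounded, and uniformly in $z$,*
$$\int_{\gamma_0}^\Gamma b(\gamma)\cos(2\pi\gamma z)\,d\gamma=\Delta_{\gamma_0}(z)-\Delta_{\gamma_1}(z)+O(L^{-100}).$$

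**Lemma C.2.** *We have $\mathsf Sq_{t-1}\doteq\mathsf Cq_t$ and $\mathsf C_0q_t\doteq q_t$.*

**Lemma C.3.** *Let $\mathsf{SGD}_t$ draw the label, record $e_t$ and apply (2). Then*
$$\mathsf{SGD}_tP_{t-1}\simeq\mathsf CP_t,\qquad\mathsf C_0P_t\simeq P_t,$$
*and $P_t$ has total mass $1+o(1)$.*

**Lemma C.4.** *There is a probability measure $R_t$, not depending on $x_t$, such that $P_t\le e^{\Lambda_t}R_t$ outside a set of negligible $P_t$-mass. Here*
$$\Lambda_t=O(\log^2d)\,\big[(1+\alpha_t^2)D+\alpha_t^2t/\nu^2\big].$$

From now on, the degree of a bound written $\mathrm{poly}(\cdot)$ does not depend on $m$.

**Lemma C.5.** *Fix the inputs and a family of at most $e^{\mathrm{poly}(d)}$ functions $\psi$ whose first two derivatives are bounded by $\mathrm{poly}(d,\|w\|)$. Let $m\ge d$ be polynomial. Except with negligible probability, every $\psi$ in the family satisfies*
$$\frac1{\sqrt m}\sum_ra_r\big[\psi(v_r(n))-\psi(v_r(0))\big]=\sum_tc_t\,\mathbb E_{w\sim\varphi}\big[x_t^\top\nabla\psi(w)\,\mathbb I\{w^\top x_t>0\}\big]+O\Big(\frac{\mathrm{poly}(d)}{\sqrt m}\Big).$$

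### C.1 Proof of Theorem 4.1

Given the past, $e_t$ has density at most $1/(\nu\sqrt{2\pi})$. Hence, with probability at least $1-1/d$,
$$|c_t|\ge\alpha_t\nu/(dn)\quad\text{for all }t. \tag{6}$$
Let $c_0$ be the smallest of these lower bounds. Take $\psi_u(w)=\exp(-\gamma^2(w^\top u)^2/2)$, and accept $u$ when
$$\Big|\frac1{\sqrt m}\sum_ra_r\psi_u(v_r(n))\Big|\ge\frac{c_0}5 .$$

At initialization the summands are centered and bounded by one, with variance at most $1/\gamma$. Also $|\mathcal X|\le(2D+1)^d$. By Bernstein's inequality, the initial statistic is at most $\mathrm{poly}(d)(\gamma^{-1/2}+m^{-1/2})$ for all $u$, except with negligible probability.

For $\varrho=u^\top x_t$, Gaussian integration gives
$$\mathbb E\big[x_t^\top\nabla\psi_u(w)\,\mathbb I\{w^\top x_t>0\}\big]=-\frac{\gamma^2}{1+\gamma^2}\cdot\frac{\varrho^2}{\sqrt{2\pi(1+\gamma^2(1-\varrho^2))}}.$$
Nonparallel integer vectors satisfy $\|s\|^2\|s'\|^2-(s^\top s')^2\ge1$. So $u\ne\pm x_t$ implies $1-\varrho^2\ge D^{-4}$, and the expectation is then at most $D^2/\gamma$ in absolute value.

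Choose first $\gamma$ and then $m$ to be large polynomials. By Lemma C.5, the statistic is within $c_0/10$ of $-\gamma^2(1+\gamma^2)^{-1}c_t/\sqrt{2\pi}$ if $u=\pm x_t$. It is within $c_0/10$ of zero for every other $u$. ∎

### C.2 Proof of Theorem 4.2

We replace the steps of SGD by the smooth measures $P_t$, in order of time. By Lemma C.3, a true step differs from a smooth one only through $\mathsf C$. We implement $\mathsf C$ with LWE samples, and uniform samples turn it into $\mathsf C_0$.

It suffices to treat one index $t^*$, chosen for each $d$ to maximize the attacker's success. We first make success checkable from a few bits.

Let $\Pi$ be an independent random sign matrix with $k=\lceil\log^2d\rceil$ rows, scaled by $k^{-1/2}$. It preserves the norm of a fixed vector within a factor $1\pm\iota/4$, except with probability $e^{-\Omega(k)}$ (Achlioptas, 2003). Let $\tilde x$ be $\Pi x_{t^*}$ with its coordinates rounded to multiples of $\delta/d$. This takes $O(\log^3d)$ bits. Say that a guess $\hat x$ *passes* if $\|\Pi\hat x-\tilde x\|\le(1-\iota/2)\delta$. Up to negligible probability, a guess independent of $\Pi$ passes if it is within $(1-\iota)\delta$ of $x_{t^*}$, and fails if it is farther than $\delta$.

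For $0\le t\le t^*$, experiment $t$ is as follows. Draw all inputs, draw $(e,V)$ according to $P_t$, run the true steps $t+1,\dots,n$, and apply $\mathcal A$. Let $\varpi_t$ be the mass of the event that its guess passes. Experiment 0 is the true one, so we must show that $\varpi_0$ is negligible.

Fix $1\le t\le t^*$ and write $x_t=s/\|s\|$ with $s$ primitive. Let $Y$ consist of:

- the pair $(e,V)$ drawn from $P_t$;
- the other inputs and their target values;
- $\Pi$, $\tilde x$ and $\|s\|$.

Remove the negligible set in Lemma C.4, and normalize the remaining measure, whose mass is $1+o(1)$. Since the inputs are independent, (3) and (4) give
$$\mathrm{guess}(s\mid Y)\le\exp\big(-H+\Lambda_t+O(\log^3d)\big)\le e^{-H/2}.$$
By (4) we have $H\ge d^\xi$, so Lemma 3.1 applies.

Given $Y$ and samples $(\omega_i,\phi_i)$, implement each proposal of $\mathsf C$ with a fresh sample. Put $\varsigma=\gamma/\|s\|$. Draw $v'$ from the lattice coset $(\omega_i+\mathbb Z^d)/\varsigma$, with probability proportional to the proposal density. This is efficient because the coordinates are independent.

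We have $\varsigma\tau\ge\log d$. By Poisson summation, the normalizing sum depends on $\omega_i$ only through a factor $1+O(de^{-\log^2d})$. Thus $v'$ has the required Gaussian law up to negligible error. Moreover,
$$\gamma\,v'^\top x_t=\varsigma\,v'^\top s\equiv\omega_i^\top s\pmod1 .$$
Accept with probability $T(\phi_i/\gamma)/4$. Each trial succeeds with probability at least $1/5$, so $M=md$ samples suffice except with negligible probability.

Suppose the $\phi_i$ are LWE samples. The function $T(\cdot/\gamma)$ is $O(1)$-Lipschitz apart from two jumps per period, and the phase is uniform. The noise therefore changes each decision with probability $O(\beta)$. So the procedure implements $\mathsf C$ up to an error $O(M\beta)$ plus a negligible term.

Suppose instead that the $\phi_i$ are independent and uniform. Acceptance is then independent of $v'$, and the procedure implements $\mathsf C_0$ up to negligible error.

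The later SGD steps, the attacker and the passing test are all efficient given $Y$. Lemmas 3.1 and C.3 now yield
$$\varpi_{t-1}\le e^{O(L^{-2})}\varpi_t+O(M\beta)+\text{negligible}.$$
The last term is uniform in $t$, since a circuit may use the worst $t$ for each $d$. The quantities $\varpi_t$ do not depend on $\beta$, which is an arbitrary inverse polynomial. Since $n\le L$, iteration gives $\varpi_0\le2\varpi_{t^*}+\text{negligible}$.

In experiment $t^*$, the guess is computed from $(e,V)$ and variables independent of $x_{t^*}$. By Lemma C.4 and (3), the event that it lies within $\delta$ of $x_{t^*}$ has mass at most $e^{\Lambda_{t^*}-H}$ plus a negligible term. Hence $\varpi_{t^*}$ is negligible. ∎

## D Proofs of main theorems in Section 5

Let $\mathrm{He}_p$ be the probabilists' Hermite polynomial and $\mathbf H_p$ the corresponding Hermite tensor. For a unit vector $u$ and a standard Gaussian $w$, integration by parts gives
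$$\mathbb E[\mathbf H_p(w)\,\mathbb I\{w^\top u>0\}]=\varphi(0)\mathrm{He}_{p-1}(0)\,u^{\otimes p}, \tag{7}$$
$$\mathbb E[\partial_u\mathbf H_p(w)\,\mathbb I\{w^\top u>0\}]=p\,\varphi(0)\mathrm{He}_{p-2}(0)\,u^{\otimes p}. \tag{8}$$
The coefficient in (7) is nonzero for odd $p$, and that in (8) is nonzero for even $p$. We also need a version of the random contraction method (Leurgans et al., 1993).

**Lemma D.1.** *Let $u_1,\dots,u_n$ be unit vectors with $|u_i^\top u_j|\le2d^{-1/3}$ for $i\ne j$, and let $|b_t|\le1$. Fix a constant $K'$, and let $p$ be a constant that is large in terms of $K$ and $K'$. Given $\sum_tb_tu_t^{\otimes p}$ within Frobenius error $d^{-p}$, an efficient algorithm outputs a list that, with probability $1-O(1/d)$, contains a point within $1/d$ of every $u_t$ with $|b_t|\ge d^{-K'}$.*

### D.1 Proof of Theorem 5.1

Put $b_t=c_t/\alpha_*$. By (6), every $t$ with $\alpha_t\ge\alpha_*/d$ has $|b_t|\ge d^{-2K-2}$. Choose an even $p$ as in Lemma D.1, depending only on $K$.

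Compute $m^{-1/2}\sum_ra_r\mathbf H_p(v_r(n))$ and divide by the coefficient in (8). At initialization this tensor has mean squared norm $O(d^p)$. By Markov's inequality, Lemma C.5 and (8), the result is within $d^p$ of $\sum_tc_tx_t^{\otimes p}$ with probability $1-O(1/d)$. Take $C_1=2p$, divide by $\alpha_*$, and apply Lemma D.1. ∎

### D.2 Proof of Theorem 5.2

Let a bar denote projection onto $x_1^\perp$, and let $\mathbf H_p$ now be the Hermite tensor of that space. For $t\ge2$, put $u_t=\bar x_t/\|\bar x_t\|$. These vectors satisfy the hypothesis of Lemma D.1, and $\|u_t-x_t\|\le2d^{-1/3}$. For odd $p$, compute
$$U=\frac1{\sqrt m}\sum_r\psi\big(\sqrt m\,v_r(n)^\top x_1\big)\,\mathbf H_p(\bar v_r(n)),\qquad\psi(z)=z\,\mathbb I\{|z|\le A\}.$$

First treat $c_1,\dots,c_n$ as fixed, so that the neurons are independent. Consider a neuron started at $w$, and put $z_0=\sqrt m\,w^\top x_1$. It contributes only if $|z_0|\le2A$. On this interval, $z_0$ has density $\varphi(0)m^{-1/2}(1+O(A^2/m))$.

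Given such a $z_0$, the indicator in (2) equals $\mathbb I\{\bar w^\top u_t>0\}$ for all $t\ge2$, except with probability $O(nA/\sqrt m)$. The final argument of $\psi$ is then
$$z_0+ac_1\mathbb I\{z_0>0\}+ag(\bar w),\qquad g(\bar w)=\sum_{t\ge2}c_t(x_t^\top x_1)\mathbb I\{\bar w^\top u_t>0\}.$$
Since $\psi$ is odd and $|g|+|c_1|\le A$, integrating $\psi$ over $z_0$ gives
$$-\int_{ag}^{ag+ac_1}z\,dz=-c_1g-c_1^2/2 .$$
Each neuron moves by at most $A/\sqrt m$, and $\mathbb E\mathbf H_p=0$. By (7),
$$\mathbb EU=-\varphi(0)^2\mathrm{He}_{p-1}(0)\sum_{t\ge2}c_1c_t(x_t^\top x_1)u_t^{\otimes p}+O(\mathrm{poly}(d)/\sqrt m).$$

Discard neurons with $\|w\|>d$. This changes the mean negligibly, and there are no such neurons except with negligible probability. Each entry of $U$ then has variance and summands bounded by $\mathrm{poly}(d)/\sqrt m$. By Bernstein's inequality, a deviation of $m^{-1/5}$ has probability at most $2\exp(-m^{1/10}/\mathrm{poly}(d))$.

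Now return to the true coefficients. The joint density of the residuals and the initialization is at most $\nu^{-n}$, relative to Lebesgue measure times the initial law. All residuals are at most $\mathrm{poly}(d)$ except with negligible probability, because training changes $f_V(x_t)$ by at most $A$. The deviation probability therefore grows by a factor of at most $e^{\mathrm{poly}(d)}$, and it remains negligible for large polynomial $m$.

Finally put $b_t=c_1c_t(x_t^\top x_1)/\alpha_*^2$. A nonzero inner product in $\mathcal X$ is at least $D^{-2}$ in absolute value. By (6), the corresponding $|b_t|$ is at least an inverse polynomial. Choose $p$ as in Lemma D.1, take $m$ large, and apply that lemma. ∎

## E Proofs of lemmas in the Appendix

### E.1 Proof of Lemma C.1

The sum defining $\Delta$ is locally finite and vanishes for $|z|\le1/2$. So $\Delta$ is smooth and even. With $g(y)=y\chi(y)$, Poisson summation gives $\Delta(z)=-\sum_{j\ne0}\hat g(jz)$ for $z\ne0$. Since $\hat g$ is Schwartz, so is $\Delta$.

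Let $\psi$ be Schwartz with $\hat\psi$ supported in $(-1,1)$. For $\gamma\ge1$, Poisson summation gives $\sum_j\psi(j/\gamma)=\gamma\int\psi$. Averaging over $\gamma\sim\chi$ yields
$$\psi(0)+\int(\bar\chi-\Delta)\psi=\bar\chi\int\psi .$$
Thus $\int\Delta\psi=\psi(0)$ for all such $\psi$, and $\hat\Delta=1$ on $[-1,1]$.

It follows that $b$ vanishes on $[0,\gamma_0]$. Fourier inversion gives the stated identity, exactly, for the integral over $[\gamma_0,\infty)$. The part beyond $\Gamma=L\gamma_1$ is smaller than every power of $1/L$, because $\hat\Delta$ is Schwartz. ∎

### E.2 Proof of Lemma C.2

We begin with estimates that are also used in the next two proofs. By Lemma C.1, $\kappa$ is $O(\gamma_0^2)$-Lipschitz, $|\kappa(z)|\le|z|+O(\gamma_0)$, and $\mathbb E_\varphi\kappa^2=O(\gamma_0)$. Hence $\theta_t$ is $O(L^3)$-Lipschitz and is $O(L^3)$ on $\mathcal B$. Expanding the exponential and using the symmetry of $a$, we obtain
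$$Z_t=1+O(L^6/m),\qquad\mu_j(q_t)=\sum_{i\le t}c_iG_{ij}+O(L^{-90}), \tag{9}$$
where $G_{ij}=\mathbb E_\varphi[\kappa(v^\top x_i)\sigma(v^\top x_j)]$. Since $\int|\Delta_{\gamma_0}|=O(1)$, we have $G_{ij}=O(1)$.

Below, $v\in\mathcal B$ and $z=v^\top x_t$.

*The true step.* The density of $\mathsf Sq_{t-1}$ is
$$q_{t-1}(a,v)\,\mathbb I\{z\le0\}+q_{t-1}(a,v-hx_t)\,\mathbb I\{z>h\}.$$
Also $q_{t-1}(a,v-hx_t)=q_{t-1}(a,v)\exp(hz+O(L^4/m))$. Using (9) and $\kappa=\sigma-\Delta_{\gamma_0}$,
$$\mathsf Sq_{t-1}\doteq q_{t-1}(1+I(z))e^{h\sigma(z)}\doteq q_t\,(1+I(z))\big(1+h\Delta_{\gamma_0}(z)\big). \tag{10}$$

*The proposals.* The proposal kernel is reversible for $\varphi$. Its output density is therefore
$$\frac{\varphi(v)}{2Z_t}\,\mathbb E_{g\sim\varphi}\exp\Big(\frac{a\,\theta_t(\sqrt{1-\tau^2}\,v+\tau g)}{\sqrt m}\Big).$$
In branch 2 this equals $q_t(1+O(\tau L^5/\sqrt m))\doteq q_t$. In branch 1 it equals $q_t(1+O(L^{-47}))$. Since $p_0=O(|h|\Gamma)=O(L^{-35})$, we conclude that $\mathsf C_0q_t\doteq q_t$.

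*The acceptance probability.* Because $\gamma\tau\ge\log d$, the phase of a proposal has density $1+O(e^{-\log^2d})$ on the circle, whatever its center. Up to this factor, rejection sampling multiplies the proposal density by $T/\bar T$, where $\bar T$ is the mean of $T$ over a period. As $\int I=-h$, we have $\bar T=1-h\gamma$ in branch 2 and $\bar T=1+O(|h|\Gamma)$ in branch 1. The teeth are disjoint, so
$$1+I+J_\gamma=(1+I)(1+J_\gamma).$$

*Branch 2.* By the definition of $\Delta$,
$$\mathbb E_\gamma J_\gamma(z)=\int I(z-y)\big(\gamma_1\bar\chi-\Delta_{\gamma_1}(y)\big)dy=-h\gamma_1\bar\chi+h\Delta_{\gamma_1}(z)+O(h^2\gamma_1^2).$$
The same formula gives $\mathbb E_\gamma|J_\gamma|=O(|h|\gamma_1)$. Hence
$$\mathbb E_\gamma\frac{1+J_\gamma(z)}{1-h\gamma}=1+h\Delta_{\gamma_1}(z)+O(h^2\gamma_1^2).$$
This branch contributes
$$q_t(1+I)\big[1-p_0+h\Delta_{\gamma_1}+O(L^{-57})\big].$$

*Branch 1.* Substituting $y=j/\gamma$ in each term gives
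$$\int_0^\Gamma|J_\gamma(z)|\,d\gamma\le\int|I(z-y)|\sum_{1\le j\le\Gamma|y|}\frac j{y^2}\,dy\le|h|\Gamma^2 .$$
Since $h^2\Gamma^2\le L^{-70}$, this branch contributes
$$q_t(1+I)\Big[p_0+h\int_{\gamma_0}^\Gamma b(\gamma)\cos(2\pi\gamma z)\,d\gamma+O(L^{-70})\Big].$$

Add the two branches and apply Lemma C.1. The terms in $p_0$ and $\Delta_{\gamma_1}$ cancel, leaving $\mathsf Cq_t\doteq q_t(1+I)(1+h\Delta_{\gamma_0})$. This agrees with (10). ∎

### E.3 Proof of Lemma C.3

Fix $e$, and call an event *rare* if its probability under the relevant product law is $e^{-\Omega(L^2)}$. By (5), rare events have weighted mass $O(e^{-L})$. The same bound holds for events that also involve the randomness of the kernels.

All neuron laws used here have density $O(\varphi)$ on $\mathcal B$ and Gaussian tails outside it. Indeed, $\mathsf C$ and $\mathsf C_0$ output $v'=\sqrt{1-\tau^2}\,v+\tau g$, where $g$ has conditional density at most $5\varphi$. Except with probability $e^{-L^3}$, every neuron therefore lies in $\mathcal B$ before and after the kernel. On the same event, $\mathsf C$ and $\mathsf C_0$ move each neuron by at most $\tau L^2$. We truncate to this event when applying concentration inequalities, which changes the means by $O(e^{-L^3})$.

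By Bernstein's inequality, $|f_V(x_j)-\mu_j(q)|\le L$ outside a rare event. With (9), this gives $|\zeta_j|\le2L^2$. In this range,
$$\text{changing each }\zeta_j\text{ by }O(L^{-7})\text{ changes }\prod_j\varphi_\nu(\zeta_j)\text{ by a factor }e^{O(L^{-2})}. \tag{11}$$

*Claim 1: if $q\doteq q'$, then $P_t[q]\simeq P_t[q']$.* On $\mathcal B$, the log-likelihood ratio of one neuron is $O(L^{-57})$. Its mean is $O(L^{-114})$, because the Kullback–Leibler divergence is at most the $\chi^2$ divergence. By Hoeffding's inequality, the sum over $m=L^{100}$ neurons is $O(L^{-6})$ outside a rare event. Also $|\mu_j(q)-\mu_j(q')|=O(L^{-7})$. The claim follows from (11).

*Claim 2: $\mathsf KP_t[q]\simeq P_t[\mathsf Kq]$ for $(\mathsf K,q)=(\mathsf S,q_{t-1})$, $(\mathsf C,q_t)$ and $(\mathsf C_0,q_t)$.* Draw $V\sim q^{\otimes m}$ and apply $\mathsf K$ to obtain $V'\sim(\mathsf Kq)^{\otimes m}$. Put
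$$Y_r=a_r\big(\sigma(v_r'^\top x_j)-\sigma(v_r^\top x_j)\big).$$
By the definition of $\zeta_j$,
$$\zeta_j[\mathsf Kq](V')-\zeta_j[q](V)=\frac{\rho_{j-1}}{\sqrt m}\sum_r(Y_r-\mathbb EY_r).$$
After truncation, $|Y_r|\le L^2$ and $\mathbb EY_r^2=O(h^2+L^{-20}+p_0L^4)=O(L^{-20})$. By Bernstein's inequality, the difference is $O(L^{-9})$ outside a rare event. By (11), the weight attached to $V$ may be replaced by the weight attached to $V'$, which proves the claim.

Now apply a true step to $P_{t-1}$. The conditional density of $e_t$ is
$$\varphi_\nu\big(e_t-f_t^*+\rho_{t-1}f_V(x_t)\big)=\varphi_\nu(\zeta_t[q_{t-1}]).$$
The event $|e_t|>L^2$ is rare, since $f_V(x_t)=O(L)$ outside a rare event. On its complement, $\mathsf{SGD}_tP_{t-1}$ equals $\mathsf SP_t[q_{t-1}]$ exactly. The two claims and Lemma C.2 give
$$\mathsf{SGD}_tP_{t-1}\simeq P_t[\mathsf Sq_{t-1}]\simeq P_t[\mathsf Cq_t]\simeq\mathsf CP_t,$$
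and likewise $\mathsf C_0P_t\simeq P_t$. Kernels preserve mass and $t\le L$, so $P_t$ has mass $1+O(1/L)$. ∎

### E.4 Proof of Lemma C.4

Let $R_t$ be the normalization of $P_{t-1}\otimes\mathrm{Leb}[-L^2,L^2]$. It does not depend on $x_t$. Since $\varphi_\nu\le L$,
$$\log\frac{dP_t}{dR_t}\le O(\log L)+\sum_r\log\frac{q_t}{q_{t-1}}(a_r,v_r)+\sum_{j<t}\frac{\zeta_j[q_{t-1}]^2-\zeta_j[q_t]^2}{2\nu^2}. \tag{12}$$

On $\mathcal B$ we have $q_t/q_{t-1}=1+h\kappa(v^\top x_t)+O(L^6/m)$. Under $q_t^{\otimes m}$, the first sum therefore has mean and variance $O(\alpha_t^2\gamma_0+1)$, and its truncated terms are $O(L^{-47})$. By Bernstein's inequality, it is at most
$$O\Big(\alpha_t^2\gamma_0+1+\sqrt{(\alpha_t^2\gamma_0+L^{-80})\,t}\;\log d\Big)$$
except with probability $O(e^{-t\log^2d})$. Here we used that the remainder $O(L^6/m)$ adds only $O(L^{-88})$ to the variance. By (5), the exceptional set has negligible $P_t$-mass.

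For the second sum, put $g_j=\rho_{j-1}G_{tj}$ for $j<t$ and $g_t=0$. This vector does not depend on $(e,V)$, and $\|g\|^2=O(t)$. Write $\zeta=\zeta[q_t]$. By (9),
$$\zeta_j[q_{t-1}]=\zeta_j+c_tg_j+O(L^{-90})\qquad(j<t).$$
Outside a rare event, the second sum is thus at most
$$\frac{\alpha_t|\zeta^\top g|+\alpha_t^2\|g\|^2/2}{\nu^2}+1 .$$

It remains to bound $\zeta^\top g$ under $P_t$. Let $u$ be a fixed unit vector and $y=\nu\log d$. Completing the square gives
$$e^{y\zeta^\top u/\nu^2}\prod_j\varphi_\nu(\zeta_j)=e^{y^2/2\nu^2}\prod_j\varphi_\nu(\zeta_j-yu_j).$$
The last product defines $P_t$ for the target values $f^*(x_j)+yu_j$. These are at most $2L$ in absolute value, so that measure has mass at most 2 by Lemma C.3. Markov's inequality gives
$$P_t(|\zeta^\top u|>\nu\log d)\le4e^{-\log^2d/2}.$$
Hence the second sum is $O(\alpha_t\sqrt t\log d/\nu+\alpha_t^2t/\nu^2+1)$ outside a set of negligible mass. Substituting both bounds in (12), and using $\alpha_t\sqrt{\gamma_0t}\le\gamma_0+\alpha_t^2t$, proves the lemma. ∎

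### E.5 Proof of Lemma C.5

Except with negligible probability, all initial neurons have norm at most $d$. Each moves by at most $A/\sqrt m$. By (2) and Taylor's theorem, the left side equals
$$\sum_tc_t\cdot\frac1m\sum_rx_t^\top\nabla\psi(v_r(0))\,\mathbb I\{v_r(t-1)^\top x_t>0\}+O(\mathrm{poly}(d)/\sqrt m).$$
The indicator differs from its initial value only if $|v_r(0)^\top x_t|\le A/\sqrt m$. By a Chernoff bound, this holds for $O((1+A)\sqrt m)$ neurons for each $t$, except with negligible probability. We may therefore use the initial indicators. The inner averages then involve only the initialization. Hoeffding's inequality, after truncation at norm $d$, and a union bound over $\psi$ and $t$ finish the proof. ∎

### E.6 Proof of Lemma D.1

Write $p=2k+i$ with $i\in\{1,2\}$. Contract $i$ modes with $g\sim N(0,I_d)$, reshape the result as a $d^k\times d^k$ matrix, and symmetrize it. The Gram matrix of the $u_t^{\otimes k}$ is within $O(nd^{-k/3})$ of the identity. These vectors are therefore within the same distance of an orthonormal system $(o_t)$.

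Except with negligible probability, our matrix is within $\mathrm{poly}(d)\,d^{-k/3}$ of $\sum_t\beta_to_to_t^\top$, where $\beta_t=b_t(g^\top u_t)^i$. The degree of this polynomial does not depend on $k$.

Given $g^\top u_j$ with $j\ne t$, the variable $g^\top u_t$ is Gaussian with variance at least $1/2$. If $|b_t|\ge d^{-K'}$, it follows that
$$\mathbb P(|\beta_t-\beta_j|\le y)=O\big(\sqrt{yd^{K'}}\big),$$
and the same holds with $\beta_j$ replaced by zero. With probability $1-O(1/d)$, every such $\beta_t$ is thus separated from all other eigenvalues by at least $d^{-K'-2}n^{-4}$.

For large $k$, the Davis–Kahan theorem gives an eigenvector within $d^{-2}$ of $\pm u_t^{\otimes k}$. Reshape each eigenvector as a $d\times d^{k-1}$ matrix, and output its top left singular vector with both signs. ∎
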